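# STEER: Shannon-Optimal Unbiased Quantization in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A client must describe an arbitrary vector in $\mathbb R^d$ with $b$ bits per coordinate so that a server obtains an unbiased estimate of it. The information-theoretic limit on the normalized error is $1/(4^b-1)$, which is $1/3$ at one bit. Schemes that rotate the vector and round its coordinates stay a constant factor above this limit.

We give an exactly unbiased scheme that attains the limit for worst-case inputs, losing only $O(d^{1/2+\eta})$ bits in total for any fixed $\eta>0$. For fixed $b$ it encodes and decodes in expected time $O(d(\log\log d)^2)$, asymptotically less than one Hadamard transform. A variable-length version has exactly Gaussian error. Both results follow from a general algorithm that conveys an exact sample from a product distribution known only to the sender, at a cost close to its relative entropy from a public reference.

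## 1 Introduction

In distributed mean estimation, $n$ clients send compressed vectors to a server that estimates their average [2]. Unbiased compression is valuable here because independent errors then average out. A good compressor should therefore be unbiased on every input, as accurate as its bit budget allows, and fast.

DRIVE [1] rotates the input and sends the signs of its coordinates. With a uniform rotation it is unbiased and has normalized error $\pi/2-1\approx0.571$, but applying the rotation takes quadratic time. With a randomized Hadamard transform it takes $O(d\log d)$ time and can be biased. Its authors ask for a fast replacement with stronger guarantees. They also record the lower bound $1/3$ of [8].

EDEN [3], RaBitQ [4] and TurboQuant [5] develop the same approach for other budgets and applications. Two recent papers analyze its fast variants. Ben-Basat et al. [6] show that two Hadamard transforms give variance $0.571+O(d^{-1/2})$ and squared bias $O(d^{-1/2})$. Feng et al. [7] obtain exact unbiasedness with one transform, with error $(\pi\sqrt3/2+o(1))4^{-b}$ as $b\to\infty$. These guarantees exceed the limit by factors of about $1.71$ and $2.72$.

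Coding theory offers ways to close the gap. Exhaustive search over short blocks does so slowly, since its cost grows exponentially with the block length. Polar lattices reach the limit for i.i.d. Gaussian sources in quasi-linear time and are asymptotically good quantizers [20, 21].

Another route is *channel simulation*, in which the receiver obtains a sample from a distribution $P$ chosen by the sender. About $D(P\|Q)$ bits suffice for any public reference $Q$ [9, 10], but the general algorithms take time exponential in that quantity [11]. Polar codes give fast exact simulation of symmetric binary-output channels [12] and approximate simulation of more general ones [13]. For Gaussian noise, fast dithered quantizers lose a constant number of bits per coordinate [14, 16].

We introduce STEER (Sampling Through Entropy Extraction, Recursively) and prove three results for every fixed $\eta>0$.

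- For arbitrary product distributions $P,Q$ on $m$ bits, STEER conveys an exact sample of $P$ with $D(P\|Q)+O(m^{1/2+\eta})$ expected bits. Its expected time is $O(m\log\log m)$ plus the message length. The receiver knows nothing about $P$ (Theorem 1).
- For every $x$ with $\|x\|^2\le d$, it conveys an exact sample of $\mathcal N(x,\sigma^2I)$ with $\frac d2\log(1+\sigma^{-2})+O(d^{1/2+\eta})$ expected bits (Theorem 2).
- With exactly $d$ bits, it is unbiased and has normalized error $\frac13+O(d^{-1/2+\eta})$. It attains the corresponding limit at every other fixed budget (Theorem 3).

The construction builds on polar coding [17]. Successive sampling with shared frozen bits comes from [18, 19], correcting those bits to get exactness from [12], and the treatment of a Gaussian by binary digits from [20]. Large random kernels and the potential that yields the exponent $1/2+\eta$ come from [22, 23], and pruning to doubly logarithmic depth from [24]. Wang [25] combines the last two ideas for fixed memoryless channels and sources over finite alphabets.

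Our contribution is a recursion that the sender adapts to its actual input. It needs no source model and no code construction, and its output law is exact at every length. Together with an exact reduction from Gaussian noise, this gives the worst-case guarantees above without any rotation.

## 2 Problem Formulation and Notation

**Vector Estimation.** A sender holds $x\in\mathbb R^d$ and sends $bd$ bits, from which a receiver computes $\widehat x$. The scheme is *unbiased* if $\mathbb E\widehat x=x$ for every input. Its *vNMSE* is the largest value of $\mathbb E\|\widehat x-x\|^2/\|x\|^2$. As in [1], the norm must lie in a bounded range. We assume $2^{-d}\le\|x\|\le2^d$.

**Distributed Mean Estimation.** Clients hold $x_{(1)},\dots,x_{(n)}$, and each sends one message to a server. The *NMSE* is the mean squared error in estimating $x_{\rm avg}=\frac1n\sum_c x_{(c)}$, divided by $\frac1n\sum_c\|x_{(c)}\|^2$.

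**Exact Sampling.** Both parties know a distribution $Q$, and only the sender knows $P$. The sender sends a self-delimiting message $M$. Both parties then hold the same value $Y$, whose law must be exactly $P$.

**Notation.** We write $\log$ for the base-2 logarithm and $h$ for binary entropy. For $p\in[0,1]^m$, let $\mathrm{Ber}(p)$ be the law of independent bits with means $p_i$, and put
$$H(p)=\sum_i h(p_i),\qquad \mu(p)=\min\Big\{\frac{H(p)}m,\ 1-\frac{H(p)}m\Big\}.$$
Thus $\mu(p)$ is small when nearly all the bits are predictable, or nearly all are fair. The density of $\mathcal N(0,s^2)$ is $\varphi_s$.

We fix $\eta\in(0,\frac12)$. Constants may depend on $\eta$, and $d$ is assumed larger than such a constant.

**Shared Randomness and Time.** The parties share random numbers independent of the input, as in [1]. We count real arithmetic, comparisons, rounding, elementary functions, table lookups, and uniform or Gaussian draws at unit cost.

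## 3 The STEER Algorithm

We begin with $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(q)$, where $q\in(0,1)^m$. Drawing $Y$ privately and encoding it under $Q$ costs about $D(P\|Q)+H(p)$ bits. STEER saves the second term by changing coordinates until almost every bit is nearly predictable or nearly fair. The fair bits are then taken from the shared randomness.

Let $R=\lceil8/\eta\rceil$, let $\ell$ be a sufficiently large constant depending on $R$, and let $k_0=\lceil\sqrt\ell\,\rceil$. An invertible $\ell\times\ell$ matrix over $\mathbb F_2$ is a *kernel* if neither of the following spaces contains a nonzero vector of weight less than $8$:

- the null space of its first $k_0$ rows;
- the span of its first $\ell-k_0$ rows.

For a uniform invertible matrix, each space is a uniform subspace of dimension $\ell-k_0$. Hence the matrix is a kernel with probability at least $1-2\ell^72^{-k_0}\ge\frac12$.

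**Algorithm 1: STEER$(p,q)$.** The sender uses two bits to announce the first case that applies. Every call uses fresh randomness.

1. **Explicit leaf,** if $H(p)\le\ell$. The sender draws $Y\sim\mathrm{Ber}(p)$ and sends its Shannon–Fano–Elias codeword under $Q=\mathrm{Ber}(q)$. This takes at most $\log(1/Q(Y))+2$ bits.
2. **Shared leaf,** if $\sum_i|p_i-\frac12|\le1$. The parties draw $m$ shared fair bits. If bit $i$ has the value that is less likely under $p_i$, the sender flips it with probability $|2p_i-1|$. It sends the number and positions of the flips. The resulting vector is $Y$.
3. **Split,** otherwise. Note that $m>\ell$.
   - Using a shared uniform permutation, form $\lfloor m/\ell\rfloor$ groups of $\ell$ coordinates. Handle any leftover coordinates by one call, which is an explicit leaf.
   - For each group $g$, draw an independent shared uniform kernel $A_g$. The parties will generate $U_g=A_gY_g$ one bit at a time.
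   - For $j=1,\dots,\ell$, let $p^{(j)}_g$ be the probability that $U_{g,j}=1$ given the values of $U_{g,1},\dots,U_{g,j-1}$ already generated, when $Y\sim\mathrm{Ber}(p)$. Define $q^{(j)}_g$ likewise from $q$. Set $(U_{g,j})_g=\text{STEER}(p^{(j)},q^{(j)})$.
   - Output $Y_g=A_g^{-1}U_g$ for every group.

The receiver can follow the recursion, because it needs only the announcements, the shared randomness and the vectors $q^{(j)}$. The calls form a tree. For a node $v$, write $P_v,Q_v$ for its two distributions and $Y_v$ for its output. The *history* of a call consists of all randomness drawn before it starts.

**Lemma 1.** *Given its history, the output of a call with input $p$ has law $\mathrm{Ber}(p)$. For a split, this remains true given its permutation and kernels. Moreover,*
$$P(Y)=\prod_{v\text{ leaf}}P_v(Y_v),\qquad Q(Y)=\prod_{v\text{ leaf}}Q_v(Y_v).\tag{1}$$

*Proof.* We use induction on $m$. Both kinds of leaf have the required law by construction. In a split, fix the permutation and kernels. The groups are independent under $\mathrm{Ber}(p)$, so the conditional law of $(U_{g,j})_g$ given the earlier bits is $\mathrm{Ber}(p^{(j)})$. By induction, the $j$th call samples this law. The chain rule and the invertibility of the kernels give both claims. ∎

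**Theorem 1.** *There is a constant $C$ such that the following holds for all $m\ge1$, $p\in[0,1]^m$ and $q\in(0,1)^m$. STEER outputs an exact sample $Y\sim P$. For every $\delta\in(0,\frac12]$, with probability at least $1-\delta$,*
$$|M|\le\log\frac{P(Y)}{Q(Y)}+Cm^{1/2+\eta}\log^3\frac1\delta .$$
*In particular, $\mathbb E|M|\le D(P\|Q)+O(m^{1/2+\eta})$. Each party runs in expected time $O(m\log\log(m+3)+\mathbb E|M|)$.*

Exactness is Lemma 1. The next section proves the other claims.

## 4 STEER With Random Kernels

The following lemma, proved in Appendix A, says that a split makes $\mu$ much smaller in all but about $\sqrt\ell$ of its children. Put $w=3\sqrt\ell\log^2\ell$.

**Lemma 2.** *Consider a split with $\mu=\mu(p)$, and condition on its history. Then:*

*(i) $\mathbb E\,\mu(p^{(j)})\le\ell\mu$ for every $j$;*

*(ii) $\mathbb E\,\mu(p^{(j)})\le\mu\cdot\min\{\mu,\ell^{-R}\}$ for all but at most $w$ indices $j$.*

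In the rest of this section, $m$ is the size of the root and $\mu_v$ is the value of $\mu$ at node $v$. Every split satisfies
$$\mu_v\ge m^{-2}.\tag{2}$$
Indeed, failure of the first test makes its average entropy at least $1/m$. Failure of the second makes the average of $(1-2p_i)^2$ at least $4/m^2$. Pinsker's inequality, $1-h(p_i)\ge(1-2p_i)^2/(2\ln2)$, then gives (2).

### 4.1 Message Length

Put $\delta'=\delta/(4m)$. We exclude at most $4m$ events, each of probability at most $\delta'$.

*Number of nodes.* Let $\Phi_t$ be the sum of $\mu_v^{1/R}$ over splits at depth $t$. For a split $v$, let $X_v=\sum_{j=1}^{\ell}\mu(p^{(j)})^{1/R}$, which lies in $[0,\ell]$. Lemma 2 and concavity give
$$\mathbb E[X_v\mid\text{history of }v]\le\Lambda\mu_v^{1/R},\qquad \Lambda=w\ell^{1/R}+1 .$$
Since $e^z\le1+2z$ on $[0,1]$, the conditional mean of $\exp\big((X_v-2\Lambda\mu_v^{1/R})/\ell\big)$ is at most one.

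The calls at a given depth run one after another, so the product of these variables over that depth also has mean at most one. By Markov's inequality, except with probability $\delta'$,
$$\Phi_{t+1}\le2\Lambda\Phi_t+\ell\ln(1/\delta').$$
We have $\Phi_0\le1$, splits have depth at most $\log_\ell m$, and $2\Lambda\le\ell^{1/2+2/R}$ for large $\ell$. Therefore $\sum_t\Phi_t=O(m^{1/2+2/R}\log(1/\delta'))$. Each split contributes at least $m^{-2/R}$ by (2), and has at most $\ell+1$ children. The number of nodes is thus
$$O\big(m^{1/2+4/R}\log(1/\delta')\big).\tag{3}$$

*Codewords.* By (1),
$$\sum_{v\text{ explicit}}\log\frac1{Q_v(Y_v)}
=\log\frac{P(Y)}{Q(Y)}+\sum_{v\text{ explicit}}\log\frac1{P_v(Y_v)}+\sum_{v\text{ shared}}\log\frac{Q_v(Y_v)}{P_v(Y_v)}.\tag{4}$$
Each ratio in the last sum has conditional mean at most one. That sum is therefore at most $\log(1/\delta')$, except with probability $\delta'$.

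Now consider an explicit leaf. The bits that take their more likely value contribute at most $H(p)\le\ell$ to $\log(1/P_v(Y_v))$. The number $N$ of other bits is a sum of independent indicators with mean at most $\ell$, so $\mathbb E2^N\le e^\ell$. Hence $N=O(\log(1/\delta'))$ except with probability $\delta'$. Except with another probability $\delta'$, no bit takes a value of probability below $\delta'/m$. Outside these two events,
$$\log(1/P_v(Y_v))=O(\log^2(1/\delta')).$$

*Flips.* At a shared leaf, the number of flips is a sum of independent indicators with mean at most one. By the same tail bound, listing them costs $O(\log^2(1/\delta'))$ bits, except with probability $\delta'$.

There are at most $m$ leaves and at most $m$ depths containing a split, so we have excluded at most $4m$ events. Combining (3) and (4),
$$|M|-\log\frac{P(Y)}{Q(Y)}\le O\big(m^{1/2+4/R}\log^3(4m/\delta)\big).$$
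Since $4/R\le\eta/2$, this is the tail bound of Theorem 1. Integrating it gives the bound on $\mathbb E|M|$.

### 4.2 Running Time

A split takes time linear in its size, excluding recursive calls, because each conditional probability can be found by enumerating $2^\ell$ vectors. A leaf takes time linear in its size plus its message length, using arithmetic coding for an explicit leaf. The sizes of a node's children add up to its own size. It therefore suffices to bound the expected total size of the splits.

Walk down from the root, choosing $j\in\{1,\dots,\ell\}$ uniformly at each split. Let $T$ be the number of splits visited. A split at depth $t$ has size at most $m\ell^{-t}$ and is visited with probability $\ell^{-t}$. So the expected total size is at most $m\,\mathbb ET$.

Consider one step, from a split with value $\mu$ to a child with value $\mu'$, and put $\gamma=w/\ell+\ell^{-2}$. Since $\min\{\mu,\ell^{-R}\}\le\sqrt\mu\,\ell^{-2}$, Lemma 2 and Markov's inequality give
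$$\Pr[\mu'>\mu^{3/2}]\le\gamma,\qquad \Pr[\mu'>\mu^{1/2}]\le\min\{\gamma,\ell\sqrt\mu\}.$$
Let $V=\ln\log(1/\mu)$ and $V'=\ln\log(1/\mu')$. Both are nonnegative, and $V'$ may be infinite. The truncated increment $\xi=\min\{V'-V,\ln\frac32\}$ satisfies
$$\mathbb E\xi\ge(1-\gamma)\ln\tfrac32-\gamma\ln2-V\min\{\gamma,\ell\sqrt\mu\}.$$
If $\mu\ge\ell^{-4}$, the last term is at most $\gamma\ln(4\log\ell)$. Otherwise it is at most $\mu^{1/4}\ln\log(1/\mu)$. In both cases it tends to zero uniformly as $\ell\to\infty$. Thus $\mathbb E\xi\ge\frac14$ for large $\ell$, whatever the history and the earlier steps of the walk.

By (2), $V\le\ln(2\log m)$ at every split. The $T$ truncated increments therefore sum to at most $\ln(3\log m)$. Since $T$ is bounded, optional stopping gives $\mathbb ET\le4\ln(3\log m)$ whenever the root is a split. This completes the proof of Theorem 1. ∎

### 4.3 Larger Alphabets

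**Corollary 1.** *Let $P=\prod_{i=1}^mP_i$ and $Q=\prod_{i=1}^mQ_i$, where $P_i,Q_i$ are distributions on $\{0,1\}^L$ and $Q_i$ has full support. Suppose the conditional probability of each bit given the preceding bits is available in constant time. Then $P$ can be sampled exactly, with*
$$|M|\le\log\frac{P(Y)}{Q(Y)}+CLm^{1/2+\eta}\log^3\frac L\delta$$
*with probability at least $1-\delta$, for every $\delta\in(0,\frac12]$. The expected time is $O(Lm\log\log(m+3)+\mathbb E|M|)$.*

*Proof.* In round $t$, run STEER on the $t$th bits of all coordinates, conditioned on their earlier bits. The likelihood ratios of the rounds multiply to $P(Y)/Q(Y)$. Apply Theorem 1 with $\delta/L$. ∎

## 5 STEER With Gaussian Noise

**Theorem 2.** *Let $\sigma\ge d^{-1/4}$ and $\rho=\frac12\log(1+\sigma^{-2})$. There is a protocol whose output, for every $x$ with $\|x\|^2\le d$, has law exactly $\mathcal N(x,\sigma^2I)$. Its length is at most*
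$$\rho d+O(d^{1/2+\eta}),$$
*both in expectation and with probability at least $1-d^{-10}$. Each party runs in expected time $O(d(\log\log d)^2+\rho d)$.*

*Proof.* Put $s=\sqrt{\ln d}$, $a=sx/\sigma$ and $\tau=2^\rho s$. It suffices to sample $\mathcal N(a,s^2I)$ and rescale. We have $|a_i|\le sd$ and $\|a\|^2\le d(\tau^2-s^2)$. Define
$$\kappa_i=D\big(\mathcal N(a_i,s^2)\,\|\,\mathcal N(0,\tau^2)\big)=\rho+\frac{a_i^2+s^2-\tau^2}{2\tau^2}\log e .$$
Then
$$\kappa_i\ge0,\qquad\sum_i\kappa_i\le\rho d.\tag{5}$$
We send most coordinates through Corollary 1, with noise that is almost Gaussian. A costlier scalar method corrects the discrepancy and handles very large coordinates.

*Step 1: the scalar method* [15, 16]. The parties share a standard Gaussian $G\in\mathbb R^3$ and a uniform $u\in[0,1)$, and set $r=s\|G\|$. The sender sends the integer $N$ nearest to $a_i/(2r)-u$. The receiver outputs $2r(N+u)$.

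Given $r$, the error is uniform on $[-r,r]$. The same is true of $sG_1$, so the error has law $\mathcal N(0,s^2)$. We will use
$$|N|\le d/\|G\|+2,\qquad\Pr[\|G\|\le t]\le t^3.\tag{6}$$

*Step 2: almost Gaussian noise on a grid.* Let $J=\lceil\sqrt d\,\rceil$, and let $W$ be the power of two in $[4s^2,8s^2)$. For $0\le j<J$, let $\pi_j$ be the distribution on $\{-W+1,\dots,W\}$ with $\pi_j(k)\propto\varphi_s(k-j/J)$.

Given a shared uniform dither $u_i\in[0,1)$, write $a_i-u_i=c+f$ with $c\in\mathbb Z$ and $f\in[0,1)$. Let $P_i$ be the law of
$$K_i=c+k,\qquad k\sim\pi_{\lfloor Jf\rfloor}.$$
The output $K_i+u_i$ has error $z=k-f$. Since $f$ is uniform, this error has a density $g$ on $(-W,W]$ that does not depend on $a_i$. It is given by $g(k-f)=\pi_{\lfloor Jf\rfloor}(k)$.

For $t\ge s$ and every real $y$, Poisson summation gives
$$\sum_{k\in\mathbb Z}\varphi_t(k+y)=1+O(e^{-2\pi^2t^2})=1+O(d^{-2}).\tag{7}$$
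Since $W/s\ge4\sqrt{\ln d}$, the normalizing constant of each $\pi_j$ is also $1+O(d^{-2})$. The derivative of $\ln\varphi_s$ has magnitude at most $8$ on $[-W,W]$. Therefore
$$\big|\ln(g(z)/\varphi_s(z))\big|\le9/J\qquad\text{for }-W<z\le W.\tag{8}$$
Set $\varepsilon=1-e^{-9/J}=\Theta(d^{-1/2})$. Then $(1-\varepsilon)g\le\varphi_s$ everywhere.

*Step 3: the protocol.* Call coordinate $i$ *large* if $|a_i|>C_1\tau s$, for a constant $C_1$ chosen below. The sender lists the large coordinates. Shared independent coins make each other coordinate *marked* with probability $\varepsilon$, and *regular* otherwise.

- A large coordinate is sent by Step 1.
- For a marked coordinate, the sender tries Step 1 repeatedly with fresh shared randomness. It accepts a trial with error $z$ with probability $1-(1-\varepsilon)g(z)/\varphi_s(z)$. It sends the index and the integer of the first accepted trial.
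- The integers $K_i$ of the regular coordinates are sampled together by Corollary 1.

For the last item, take the least $L$ with $2^{L-1}>C_1\tau s+W+2$. Then each $P_i$ is supported on the integers in $[-2^{L-1},2^{L-1})$, and $2^L=O(\tau s)$. On this range define
$$Q_i(K)\propto\varphi_\tau(K+\bar u_i),\qquad\bar u_i=\lfloor Ju_i\rfloor/J.$$
Represent $K$ by the binary digits of $K\bmod2^L$, *least significant first*.

A trial for a marked coordinate is accepted with probability $\varepsilon$, and the accepted error has density $(\varphi_s-(1-\varepsilon)g)/\varepsilon$. Averaging over the marking coin gives exactly $\varphi_s$. The errors of different coordinates are independent, because Corollary 1 samples the product law exactly. The output is therefore $\mathcal N(a,s^2I)$.

*Step 4: length.* Encode integers by a prefix code of logarithmic length. The index of an accepted trial is geometric with mean $1/\varepsilon$, and conditioning on acceptance increases probabilities by a factor of at most $1/\varepsilon$. By (6), each large or marked coordinate thus costs at most $C_0\log d$ bits, including its position. This holds in expectation and with probability at least $1-d^{-12}$, for an absolute constant $C_0$.

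A large coordinate has $\kappa_i\ge\frac12(C_1^2\ln d-1)\log e$. Choose $C_1$ so that this is at least $C_0\log d$. The number of marked coordinates is $O(\sqrt d)$ in expectation and, by a Chernoff bound, with probability at least $1-d^{-11}$.

For a regular coordinate put $\iota_i=\log(P_i(K_i)/Q_i(K_i))$. By (7) and (8),
$$\iota_i\le\rho+\frac{\log e}2\Big(\frac{(K_i+\bar u_i)^2}{\tau^2}-\frac{z^2}{s^2}\Big)+O(1/J).$$
From (8) and the Gaussian tail beyond $W$, we have $|\mathbb Ez|=O(s/J)$ and $\mathbb Ez^2=s^2(1+O(1/J))$. Also, $K_i+\bar u_i$ is within $1/J$ of $a_i+z$. Since $1\le s\le\tau$, it follows that
$$\mathbb E\iota_i\le\kappa_i+O\big((1+a_i^2/\tau^2)/J\big).$$
The error terms sum to $O(\sqrt d)$.

Given the set of regular coordinates, the $\iota_i$ are independent. They satisfy $|\iota_i|=O(\log d)$, because all nonzero values of $P_i$ and $Q_i$ are at least $d^{-O(1)}$. By Hoeffding's inequality, their sum exceeds its mean by at most $O(\sqrt d\log^{3/2}d)$, except with probability $d^{-11}$.

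Apply Corollary 1 with $\eta/2$ in place of $\eta$, with $L=O(\log d)$, and with $\delta=d^{-11}$. Adding the three kinds of coordinates and using (5) proves the high-probability bound. The same sum, with the tail in Corollary 1 integrated, proves the bound in expectation.

*Step 5: time.* For each of the $J$ distributions $\pi_j$, and each of the $J$ possible references, tabulate the masses of the residue classes modulo $2,4,\dots,2^L$. This takes $O(J2^L)=O(d^{3/4}\log d)$ time. Every conditional probability required by Corollary 1 is then a ratio of two table entries.

The first $\log(2W)=O(\log\log d)$ rounds take expected time $O(d\log\log d)$ each, apart from reading and writing the message. Since $P_i$ is supported on $2W$ consecutive integers, these digits determine $K_i$ under $P_i$. Each of the remaining $O(1+\rho)$ rounds is therefore a single explicit leaf. Finally, the expected number of trials for marked coordinates is at most $\varepsilon d\cdot\varepsilon^{-1}=d$. ∎

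### 5.1 Vector Estimation

Discarding a message that exceeds the budget would introduce bias. Instead, when the message does not fit, the sender sends a crude unbiased description of the sample it has already drawn.

**Theorem 3.** *There is a constant $C$ with the following property. Let $bd$ be an integer with $Cd^{-1/2+\eta}<b\le\frac14\log d$. Then there is an unbiased scheme that always sends exactly $bd$ bits and satisfies*
$$\mathrm{vNMSE}\le\frac1{4^{\,b-Cd^{-1/2+\eta}}-1}.$$
*Each party runs in expected time $O(d(\log\log d)^2+bd)$. In particular, $d$ bits give $\mathrm{vNMSE}\le\frac13+O(d^{-1/2+\eta})$.*

*Proof.* Let $S$ be the least integer power of $1+1/d$ with $S\sqrt d\ge\|x\|$. The sender sends $S$ in $O(\log d)$ bits and encodes $x'=x/S$. The receiver multiplies its estimate $\widehat{x'}$ by $S$.

Choose $\rho=b-O(d^{-1/2+\eta})$ so that the budget covers $S$, one flag bit, and the length bound of Theorem 2. Set $\sigma^2=1/(4^\rho-1)$, which is at least $d^{-1/2}$. The sender runs that protocol locally and obtains a message and a sample $Y$. Define
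$$Y'=\begin{cases}Y&\text{if }\|Y-x'\|\le\sigma d,\\ x'&\text{otherwise.}\end{cases}$$
The Gaussian error is symmetric, so $\mathbb EY'=x'$.

If $Y'=Y$ and the message fits, the sender sends it. Otherwise it uses the following fallback, as indicated by the flag. Let $\Gamma=\sqrt d+\sigma d$, which is at least $\|Y'\|_\infty$. For a fresh shared uniform index $i$, the sender sends a random sign with mean $Y'_i/\Gamma$. The receiver outputs that sign times $d\Gamma e_i$. In either case the message is padded to $bd$ bits.

In both cases the output has conditional mean $Y'$, so the scheme is unbiased. The fallback has probability at most $2d^{-10}$. Hence
$$\mathbb E\|\widehat{x'}-x'\|^2\le\sigma^2d+2d^{-10}(d\Gamma+\sqrt d)^2\le(1+1/d)\sigma^2d .$$
Since $d\le(1+1/d)^2\|x'\|^2$, the vNMSE is at most $(1+1/d)^3\sigma^2$. This is at most $1/(4^{\rho-3/d}-1)$, which gives the claim for a suitable $C$. ∎

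Appendix B shows that every unbiased scheme has $\mathrm{vNMSE}\ge(1-2\cdot4^b/d)/(4^b-1)$. The leading constant in Theorem 3 is therefore optimal for every fixed $b>0$.

### 5.2 Distributed Mean Estimation

**Corollary 2.** *Suppose $n$ clients use Theorem 3 with independent randomness and $d$ bits each, and the server averages their estimates. Then, for every $n$ and all inputs,*
$$\mathrm{NMSE}\le\frac1n\Big(\frac13+O(d^{-1/2+\eta})\Big).$$
*If instead $\|x_{(c)}\|^2\le d$ for all $c$ and the clients use Theorem 2, the server's average has law exactly $\mathcal N(x_{\rm avg},\frac{\sigma^2}nI)$.*

*Proof.* The errors are independent and have mean zero, so their variances add. In the second case they are also Gaussian. ∎

In the second case, compression itself implements the Gaussian mechanism of differential privacy, for an observer who sees only the released average.

## 6 Discussion

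**Proven Error Bounds.** The table compares worst-case guarantees. Times are per vector, for fixed $b$.

| Scheme | Exactly unbiased | vNMSE | Time |
|---|---|---|---|
| DRIVE, uniform rotation [1] | yes | $\pi/2-1+o(1)$ at $b=1$ | $\Omega(d^2)$ |
| DRIVE, two Hadamard transforms [6] | not guaranteed | $\pi/2-1+O(d^{-1/2})$ at $b=1$ | $O(d\log d)$ |
| DASHQuant [7] | yes | $(\pi\sqrt3/2+o(1))4^{-b}$ as $b\to\infty$ | $O(d\log d)$ |
| STEER | yes | $(1+O(d^{-1/2+\eta}))/(4^b-1)$ | $O(d(\log\log d)^2)$ expected |

**Constants and Precision.** The results are asymptotic, and we report no experiments. The proof needs a large $\ell$, and the work per group is exponential in $\ell$, so the analyzed parameters are impractical. Lemma 1 holds for any invertible matrices, including Arıkan's $2\times2$ matrix, but we have not proved length or time bounds for that choice. Exactness refers to the real-arithmetic model of Section 2.

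**Size of the Loss.** With unlimited computation, exact sampling costs only a logarithmic number of bits beyond the relative entropy [9, 10]. We do not know how close to this an almost-linear-time algorithm can get.

**In-Network Aggregation.** STEER messages cannot be added directly. A relay must decode its inputs, add them, and encode the sum.

## 7 Conclusions

Exact unbiasedness, asymptotically optimal error and almost linear running time can be achieved together on worst-case vectors. For one-bit distributed mean estimation, this lowers DRIVE's error from about $0.571/n$ to $(1/3+o(1))/n$, in asymptotically less time than a Hadamard transform. The underlying sampling algorithm applies to arbitrary product distributions over finite alphabets.

## Appendix A: Proof of Lemma 2

Here $m$ is the size of the split, and $\bar H=H(p)/m$. We use Maclaurin's inequality in the following form. If $z_1,\dots,z_m\ge0$ and $i_1,\dots,i_t$ are sampled uniformly without replacement, then
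$$\mathbb E\prod_{r=1}^tz_{i_r}\le\Big(\frac1m\sum_iz_i\Big)^t.\tag{9}$$

Consider one group. By Lemma 1, it consists of indices $I=(i_1,\dots,i_\ell)$ sampled without replacement, bits $B\sim P_I=\mathrm{Ber}(p_{i_1},\dots,p_{i_\ell})$, an independent uniform kernel $A$, and $U=AB$. Define
$$H_j=H(U_j\mid U_{<j},A,I),\qquad\mu_j=\min\{H_j,1-H_j\}.$$
The expected average entropy of $p^{(j)}$ is $H_j$. Hence $\mathbb E\mu(p^{(j)})\le\mu_j$, and it suffices to bound $\mu_j$.

The chain rule gives $\sum_jH_j=\ell\bar H$ and $\sum_j(1-H_j)=\ell(1-\bar H)$. This proves (i). For (ii), define
$$\alpha_j=\sum_{t>j}H_t=H(B\mid U_{\le j},A,I),\qquad \beta_j=\sum_{t\le j}(1-H_t)=j-H(U_{\le j}\mid A,I).$$

**Case 1: $\mu\ge\ell^{-R}$.** Put $\iota=\log(1/P_I(B))$. Suppose first that $A$ is uniform among all invertible matrices. Two distinct vectors then have the same first $j$ output bits with probability at most $2^{-j}$. Given $I$ and $B$, the expected $P_I$-mass of the vectors whose first $j$ output bits equal $U_{\le j}$ is therefore at most $2^{-\iota}+2^{-j}$.

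Apply Jensen's inequality to the logarithm of this mass. The quantities defining $\alpha_j$ and $\beta_j$ are nonnegative for each fixed $A$, so conditioning $A$ to be a kernel at most doubles their means. This gives
$$\alpha_j\le2\,\mathbb E\log(1+2^{\iota-j}),\qquad\beta_j\le2\,\mathbb E\log(1+2^{j-\iota}).\tag{10}$$

For $|\lambda|\le\frac12$ and $y\in[0,1]$, Taylor's theorem in $\lambda$ and the bound $\sqrt y\ln^2y\le16/e^2$ give
$$y^{1-\lambda}+(1-y)^{1-\lambda}\le1+\lambda h(y)\ln2+3\lambda^2 .$$
Together with (9), this yields $\mathbb E\,2^{\lambda(\iota-\ell\bar H)}\le e^3$ for $\lambda=\pm\ell^{-1/2}$.

Also, $\ln(1+y)\le y^\lambda/\lambda$ for all $y\ge0$ and $0<\lambda\le1$. Using this in (10) with $\lambda=\ell^{-1/2}$,
$$\alpha_j\le60\sqrt\ell\;2^{-(j-\ell\bar H)/\sqrt\ell},\qquad\beta_j\le60\sqrt\ell\;2^{-(\ell\bar H-j)/\sqrt\ell}.$$
Now $H_j\le\alpha_{j-1}$ and $1-H_j\le\beta_j$. If $|j-\ell\bar H|\ge\sqrt\ell\log^2\ell+1$, then for large $\ell$,
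$$\mu_j\le60\sqrt\ell\;\ell^{-\log\ell}\le\ell^{-2R}\le\mu\ell^{-R}.$$
At most $w$ indices fail this condition.

**Case 2: $\bar H=\mu<\ell^{-R}$.** Put $z_i=2\sqrt{p_i(1-p_i)}$. Since $z_i^2\le h(p_i)$, the average of the $z_i$ is at most $\sqrt\mu$.

Fix $A$ and $I$, and let $\mathcal C$ be the null space of the first $k_0$ rows. Shannon entropy is at most Rényi entropy of order $\frac12$. Combining this with Jensen's inequality,
$$H(B\mid U_{\le k_0})\le\log\sum_{c\in\mathcal C}\sum_{y\in\{0,1\}^\ell}\sqrt{P_I(y)P_I(y+c)}=\log\sum_{c\in\mathcal C}\ \prod_{r:\,c_r=1}z_{i_r}.$$
Every nonzero $c\in\mathcal C$ has weight at least $8$. Average over $A$ and $I$, and use (9) and $\mu\le\ell^{-4}$:
$$\alpha_{k_0}\le\log e\sum_{t\ge8}\binom\ell t\mu^{t/2}\le(\ell\sqrt\mu)^8\le\mu^2.\tag{11}$$
Thus $\mu_j\le\mu^2$ for every $j>k_0$.

**Case 3: $1-\bar H=\mu<\ell^{-R}$.** Put $z_i=(1-2p_i)^2$. By Pinsker's inequality, their average is at most $2\mu\ln2\le\sqrt\mu$.

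Fix $A$ and $I$, and let $\mathcal C$ be the span of the first $\ell-k_0$ rows. Shannon entropy is at least collision entropy, so Parseval's identity gives
$$\ell-k_0-H(U_{\le\ell-k_0})\le\log\sum_{c\in\mathcal C}\big(\mathbb E(-1)^{c\cdot B}\big)^2=\log\sum_{c\in\mathcal C}\ \prod_{r:\,c_r=1}z_{i_r}.$$
The calculation in (11) now shows that $\beta_{\ell-k_0}\le\mu^2$. Thus $\mu_j\le\mu^2$ for every $j\le\ell-k_0$.

In Cases 2 and 3, at most $k_0\le w$ indices are excluded. This proves (ii). ∎

## Appendix B: Lower Bound

The limit $1/(4^b-1)$ appears in [8], and rate-distortion arguments that allow shared randomness appear in [5]. We include the standard derivation for completeness.

**Proposition 1.** *An unbiased scheme with $bd$ bits and any amount of shared randomness has $\mathrm{vNMSE}\ge(1-2\cdot4^b/d)/(4^b-1)$.*

*Proof.* Let the vNMSE be $\omega$. Draw $G\sim\mathcal N(0,I_d)$, put $r=\|G\|/\sqrt d$, and encode $x=G/r$. Unbiasedness gives $\mathbb E\langle G,\widehat x\rangle=d\,\mathbb Er$ and $\mathbb E\|\widehat x\|^2\le d(1+\omega)$. The best constant multiple of $\widehat x$ therefore estimates $G$ with mean squared error at most
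$$d\Big(1-\frac{(\mathbb Er)^2}{1+\omega}\Big).$$
The shared randomness is independent of $G$, so $I(G;\widehat x)\le bd$. The Gaussian rate-distortion bound then makes this error at least $d\,4^{-b}$. Finally, Hölder's inequality and $\mathbb Er^2=1$ give $(\mathbb Er)^2\ge1/\mathbb Er^4\ge1-2/d$. Rearranging proves the claim. ∎
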